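# Bounded Importance Weights for Random Feature Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random feature Stein discrepancies (RΦSDs) measure sample quality in near-linear time. Their efficiency rests on a second moment theorem of Huggins and Mackey, whose proof interpolates between reproducing kernel Hilbert spaces and then optimizes a spatial truncation. We give a short proof that needs neither device. The importance weight is pointwise dominated by a power of the function being integrated, and Hölder's inequality bounds that function by a power of its $L^r$ norm. This bounds the weights almost surely and improves the exponent in the theorem. We also correct a misprint in the original statement and give a brief proof of the companion theorem on tilted kernel Stein discrepancies.

## 1 Introduction

Kernel Stein discrepancies (KSDs) compare $N$ sample points with an unnormalized target density at a cost of order $N^2$ [2, 3, 8]. To reduce this cost, Huggins and Mackey [5] introduced *feature Stein discrepancies* (ΦSDs) and their importance sampling estimates, RΦSDs. Their main theorem [5, Thm. 3.8] shows that each importance weight $Y$ satisfies $\mathbb E[Y^2]\le C\,\mathbb E[Y]^{2-\gamma}$, where suitable design choices make $\gamma$ as small as desired. This inequality is the source of the near-linear running time. Its proof passes through a reference KSD, a scale of fractional-power reproducing kernel Hilbert spaces (RKHSs), and a truncation at an optimized radius.

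We prove a stronger inequality by a more direct route. The weight is $Y=|h(Z)|^r/\nu(Z)$, where $h$ is a sample average of Stein features and $Z\sim\nu$, so $\mathbb E[Y]=\|h\|_{L^r}^r$. An overdispersed proposal $\nu$ dominates $|h|^{\theta r}$ for some $\theta<1$. A smooth feature gives $\|h\|_{L^\infty}\lesssim\|h\|_{L^r}^{1-\alpha}$. Hence

$$Y\lesssim |h(Z)|^{(1-\theta)r}\lesssim \mathbb E[Y]^{(1-\alpha)(1-\theta)},$$

and the theorem follows on multiplying by $Y$ and taking expectations.

Section 3 states these results, and Appendices A and B contain the complete proof. The printed statement in [5] has one symbol that disagrees with its proof and examples and makes the statement false; Section 3.2 gives the correction. Section 4 treats the other design theorem of [5], that tilted KSDs detect non-convergence.

**Notation** We write $\mu(u)=\int u\,d\mu$, $[D]=\{1,\dots,D\}$, and $|\cdot|$ for the Euclidean norm. The unitary (generalized) Fourier transform of $u$ is $\hat u$. Throughout, $r\in[1,2]$ and $1/r+1/r'=1$. For $u\in L^r$ we use the Hausdorff–Young inequality $\|\hat u\|_{L^{r'}}\le\|u\|_{L^r}$ and the inversion bound $\|u\|_{L^\infty}\le\|\hat u\|_{L^1}$ [10]. Constants hidden by $\lesssim$ and $\asymp$ may depend on the fixed functions and parameters in the hypotheses, but not on $N$, the coordinate $d$, or the point of evaluation.

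## 2 Feature Stein discrepancies

We recall the setting of [5]. The target $P$ has a positive $C^1$ density $p$ on $\mathbb R^D$. The Langevin Stein operator is $\mathcal Tg=\sum_d\mathcal T_dg_d$, where $\mathcal T_du=p^{-1}\partial_d(pu)$. The class $\mathcal P$ consists of the distantly dissipative targets with Lipschitz $\nabla\log p$. We need only two immediate consequences of $P\in\mathcal P$: for some $\kappa,C>0$,

$$|\nabla\log p(x)|\le C(1+|x|)\qquad\text{and}\qquad\langle\nabla\log p(x),x\rangle\le C-\kappa|x|^2. \tag{1}$$

Let $(Q_N)_{N\ge1}$ be probability measures, typically empirical ones, with means $m_N$. Given a feature function $\Phi$ and a proposal density $\nu$, both of which may depend on $N$, put

$$h_{N,d}(z)=Q_N\big(\mathcal T_d\Phi(\cdot,z)\big),\qquad Y_{N,d}=|h_{N,d}(Z)|^r/\nu(Z),\qquad Z\sim\nu .$$

The feature Stein discrepancy is given by

$$\Phi\mathrm{SD}^2=\textstyle\sum_d\|h_{N,d}\|_{L^r}^2=\sum_d\mathbb E[Y_{N,d}]^{2/r}.$$

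The RΦSD replaces each expectation by an average over $M$ independent draws of $Z$. The triple $(\Phi,r,\nu)$ *yields $(C,\gamma)$ second moments* if $\mathbb E[Y_{N,d}^2]\le C\,\mathbb E[Y_{N,d}]^{2-\gamma}$ for all $N$ and $d$.

The first two assumptions of [5] describe the reference kernel and the feature.

**Assumption A.** The reference reproducing kernel is $k(x,y)=A_N(x)\Psi(x-y)A_N(y)$, with $\Psi\in C^2$ and $A_N=A(\cdot-m_N)$. The tilt $A\in C^1$ is positive, and $\nabla\log A$ is bounded and Lipschitz.

**Assumption B.** The feature is $\Phi(x,z)=A_N(x)F(x-z)$ for a positive $F\in C^1$. For some norm $\|\cdot\|$ and some $s\ge0$,

$$|\partial_d\log F(x)|\lesssim1+\|x\|^s,\qquad \lim_{\|x\|\to\infty}(1+\|x\|^s)F(x)=0,\qquad F(x-z)\lesssim F(z)/F(x).$$

Moreover, $F(x)\asymp f(\|x\|)$ for a continuous non-increasing $f$ on $[0,\infty)$. In particular, $F$ is bounded.

The measures $Q_N$ are required to satisfy the moment condition

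$$\sup_N\;Q_N\Big(\big[1+\|\cdot\|+\|\cdot-m_N\|^s\big]\,A_N/F(\cdot-m_N)\Big)<\infty. \tag{2}$$

## 3 Bounding the importance weights

We first bound the weights using properties of the feature alone. We then deduce the second moment theorem and revisit the two RΦSDs proposed in [5].

### 3.1 Dispensing with the reference kernel

The only smoothness we require is that, for some $\alpha\in(0,1)$,

$$G_\alpha(\omega):=\big((1+|\omega|)\,|\hat F(\omega)|\big)^\alpha\in L^q,\qquad\text{where}\quad\frac1q=\alpha+\frac{1-\alpha}r. \tag{3}$$

The function $\Psi$ plays no part in the following result, proved in Appendix A.

**Theorem 3.1 (Bounded importance weights).** *Suppose that $\nabla\log p$ is Lipschitz and that Assumptions A and B, (2), and (3) hold. Let*

$$b=\frac{2rs}{D+2rs},\qquad \xi\in(0,1-b),\qquad \theta=\frac{2\xi}{2-b}\in(0,1).$$

*If $\nu(z)\ge c\,F(z-m_N)^{\xi r}$ for a constant $c>0$, then $\mathbb E[Y_{N,d}]\lesssim1$ and, almost surely,*

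$$Y_{N,d}\lesssim\mathbb E[Y_{N,d}]^{1-\gamma},\qquad\text{where}\quad\gamma=\alpha+(1-\alpha)\theta.$$

### 3.2 Recovering the second moment theorem

Huggins and Mackey express the smoothness of $F$ relative to $\Psi$.

**Assumption C.** For some $\bar\lambda\in(1/2,1]$, we have $\hat F/\hat\Psi^{\lambda/2}\in L^2$ for every $\lambda\in(1/2,\bar\lambda)$.

**Assumption D.** We have $\omega_d^2\hat\Psi^{1/2}\in L^1$ for $d\in[D]$, and $\hat\Psi/\hat F^2\in L^t$ for $t=r/(2-r)$.

These assumptions serve only to verify (3). Appendix B does this in one line and obtains [5, Thm. 3.8], with an explicit $b$.

**Theorem 3.2 ($(C,\gamma)$ second moments).** *Suppose that $P\in\mathcal P$ and that Assumptions A–D and (2) hold. Put $b=2rs/(D+2rs)\in[0,1)$. Let $\xi\in(0,1-b)$, $c>0$, and $\alpha>2(1-\bar\lambda)$. If $\nu(z)\ge c\,F(z-m_N)^{\xi r}$, then $(\Phi,r,\nu)$ yields $(C_\alpha,\gamma_\alpha)$ second moments for some $C_\alpha>0$ and*

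$$\gamma_\alpha=\alpha+\frac{(2-\alpha)\,\xi}{2-b-\xi}.$$

As in [5], $b=0$ when $s=0$.

**Remark 3.3 (Two misprints).** Our hypotheses differ from the printed text of [5] in two symbols. In both places we follow what the original proof uses.

1. The proposal condition is printed as $\nu\ge c\,\Psi(\cdot-m_N)^{\xi r}$. The proof in [5, App. G] bounds $1/\nu$ by a multiple of $F(\cdot-m_N)^{-\xi r}$, and both examples there take $\nu\asymp F(\cdot-m_N)^{\xi r}$. Theorem 3.2 contains the printed version whenever $F\lesssim\Psi$, as in those examples. In general the printed version is false for every $b$; Appendix C.1 gives a counterexample.
2. The first condition of Assumption D is printed for $\omega_1$. It is used for every coordinate in [5, App. F]. The two readings agree when $\Psi$ is invariant under permutations of the coordinates.

**Remark 3.4 (Two-sided error).** In [5], second moments give a high-probability lower bound on the RΦSD. The almost sure bound $Y_{N,d}\le C\,\mathbb E[Y_{N,d}]^{1-\gamma}$ gives an upper bound too. By Chernoff's inequality, an average of $M$ copies of $Y_{N,d}$ has relative error above $\epsilon\in(0,1)$ with probability at most $2\exp\{-M\epsilon^2\,\mathbb E[Y_{N,d}]^\gamma/(3C)\}$.

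### 3.3 Example RΦSDs

**Example 3.1 (Hyperbolic secant features).** Let $F(x)=\prod_d\operatorname{sech}(ax_d)$ with $a>0$. Assumption B holds with the $\ell^1$ norm and $s=0$. The transform $\hat F$ is again a product of hyperbolic secants, so (3) holds for every $\alpha\in(0,1)$.

**Example 3.2 (Inverse multiquadric features).** Let $F(x)=(a^2+|x|^2)^{\beta}$ with $a>0$ and $\beta<-D/2$. Assumption B holds with the Euclidean norm and $s=0$. The transform $\hat F$ is bounded and decays exponentially [11, Thm. 8.15], so (3) again holds for every $\alpha\in(0,1)$.

In both examples, Theorem 3.1 gives $(C,\gamma)$ second moments for every $\gamma>\xi$. By comparison, $\gamma_\alpha$ always exceeds $2\xi/(2-\xi)$. Appendix C.2 shows that the threshold $\xi$ cannot be lowered under our hypotheses.

## 4 Detecting non-convergence with tilted KSDs

Let $\mathcal K_k$ be the RKHS of $k$. As in [1], $\mathrm{KSD}_k(\mu,P)$ is the supremum of $|\mu(\mathcal Tg)|$ over those $g$ in the unit ball of $\mathcal K_k^D$ for which the integral is defined, possibly as $\pm\infty$. The next result is [5, Thm. 3.2], and it is independent of Section 3. Its original proof relies on Stein factor bounds for Langevin diffusions. The proof in Appendix D does not solve a Stein equation.

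**Theorem 4.1 (Convergence control for tilted KSDs).** *Let $P\in\mathcal P$, and let Assumption A hold with arbitrary centers $m_N$ and with $1/A\in L^2$. Suppose that*

$$H(u):=\sup_\omega e^{-|\omega|^2/(2u^2)}/\hat\Psi(\omega)<\infty\quad\text{for all }u>0.$$

*If probability measures $\mu_N$ satisfy $\mathrm{KSD}_k(\mu_N,P)\to0$, then $\mu_N$ converges weakly to $P$.*

## 5 Discussion and related work

The only earlier proof of the second moment theorem that we know is the original one. We owe two things to it: the tail estimate (4) below, and the idea of bounding $\|h\|_{L^\infty}$ by a power of the discrepancy. The simplification has two parts.

First, [5] reaches the uniform bound through an interpolation inequality for tempered distributions in fractional-power RKHSs (App. H), a lemma specializing it to the KSD (App. F), and a KSD–ΦSD comparison (App. A). We obtain the same exponent from the single line (7) and the factorization (8). Estimating a supremum norm by Fourier inversion and Hölder's inequality is a classical device for Gagliardo–Nirenberg inequalities.

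Second, [5, App. G] splits $\mathbb E[Y^2]$ at a radius $R$, bounds the two pieces separately, balances them, and treats separately the case where no balancing radius exists. The pointwise inequality $|h|^{\theta r}\lesssim\nu$ removes this whole stage. It is also what produces the almost sure bound and the smaller exponent.

Our proof of Theorem 4.1 combines known ideas. Gorham and Mackey [3] obtained tightness from a coercive Stein function. Hodgkinson et al. [4] and Barp et al. [1] derived convergence control from tightness and separation. Smoothing of test functions appears in [3] and, with weights, in [5, 6]. We add only the observation that one smoothing estimate, uniform in the center of the tilt, gives both tightness and separation. This proves the stated theorem, but not the explicit bounded Lipschitz estimate of [5, App. B].

For a recent account of RΦSDs, see Liu, Mackey, and Oates [9, Sec. 4.5]. For a different way to accelerate KSDs, see Kalinke et al. [7].

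## References

[1] A. Barp, C.-J. Simon-Gabriel, M. Girolami, and L. Mackey. Targeted separation and convergence with kernel discrepancies. *JMLR*, 25, 2024.

[2] K. Chwialkowski, H. Strathmann, and A. Gretton. A kernel test of goodness of fit. *ICML*, 2016.

[3] J. Gorham and L. Mackey. Measuring sample quality with kernels. *ICML*, 2017.

[4] L. Hodgkinson, R. Salomone, and F. Roosta. The reproducing Stein kernel approach for post-hoc corrected sampling. arXiv:2001.09266, 2020.

[5] J. H. Huggins and L. Mackey. Random feature Stein discrepancies. *NeurIPS*, 2018. arXiv:1806.07788.

[6] H. Kanagawa, A. Barp, A. Gretton, and L. Mackey. Controlling moments with kernel Stein discrepancies. arXiv:2211.05408, 2022.

[7] F. Kalinke, Z. Szabó, and B. K. Sriperumbudur. Nyström kernel Stein discrepancy. arXiv:2406.08401, 2024.

[8] Q. Liu, J. D. Lee, and M. I. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*, 2016.

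[9] Q. Liu, L. Mackey, and C. Oates. *Probabilistic Inference and Learning with Stein's Method*. arXiv:2603.07467, 2026.

[10] E. M. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press, 1971.

[11] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

## A Proof of Theorem 3.1: Bounded importance weights

Fix $N$ and $d$, and write $m=m_N$, $h=h_{N,d}$, and $Y=Y_{N,d}$. By definition,

$$h(z)=\int\big[\partial_d\log(pA_N)(x)+(\partial_d\log F)(x-z)\big]\,A_N(x)\,F(x-z)\,Q_N(dx).$$

**The proposal dominates a power of $h$.** In absolute value, the bracket is $\lesssim(1+\|x\|+\|x-m\|^s)(1+\|z-m\|)^s$. Also $F(x-z)\lesssim F(z-m)/F(x-m)$. So (2) gives

$$|h(z)|\lesssim(1+\|z-m\|)^s\,F(z-m). \tag{4}$$

We absorb the polynomial factor, which is absent when $s=0$, into $F$. Since $\nu$ is a probability density and $f$ is non-increasing,

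$$1\gtrsim\int_{\|y\|\le\|z\|}F(y)^{\xi r}\,dy\gtrsim\|z\|^D F(z)^{\xi r}.$$

As $F$ is bounded and $\xi rs/D\le(1-b)rs/D=b/2$, it follows that

$$(1+\|z\|)^s\lesssim F(z)^{-\xi rs/D}\lesssim F(z)^{-b/2}. \tag{5}$$

Thus $|h|\lesssim F(\cdot-m)^{1-b/2}\lesssim1$. Because $\theta(1-b/2)=\xi$, we obtain

$$|h|^{\theta r}\lesssim F(\cdot-m)^{\xi r}\lesssim\nu. \tag{6}$$

**A power of $\|h\|_{L^r}$ dominates $h$.** By (5), $F+|\partial_dF|\lesssim F^{1-b/2}\lesssim F^\xi\in L^r$. By (2), $Q_N([1+\|\cdot\|]A_N)\lesssim1$. We may therefore take the Fourier transform under the integral defining $h$:

$$\hat h(\omega)=\hat F(-\omega)\int\big[\partial_d\log(pA_N)(x)-i\omega_d\big]\,A_N(x)\,e^{-i\langle\omega,x\rangle}\,Q_N(dx).$$

Since $F$ is real, this gives $|\hat h(\omega)|\lesssim(1+|\omega|)|\hat F(\omega)|$, that is, $|\hat h|^\alpha\lesssim G_\alpha$. Now $(1-\alpha)/r'+1/q=1$. Fourier inversion, Hölder's inequality, and the Hausdorff–Young inequality yield

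$$\|h\|_{L^\infty}\le\int|\hat h|\lesssim\int|\hat h|^{1-\alpha}G_\alpha\le\|\hat h\|_{L^{r'}}^{1-\alpha}\,\|G_\alpha\|_{L^q}\lesssim\|h\|_{L^r}^{1-\alpha}. \tag{7}$$

**Conclusion.** By (6), $Y\lesssim|h(Z)|^{(1-\theta)r}$. Since $|h|\lesssim1$, we have $\mathbb E[Y]\lesssim1$. By (7), almost surely,

$$Y\lesssim\|h\|_{L^r}^{(1-\alpha)(1-\theta)r}=\mathbb E[Y]^{1-\gamma}.\qquad\square$$

**Remark.** The value of $b$ is needed only for (5). If $(1+\|z\|)^s\lesssim F(z)^{-a}$ is already known for some $a\in[0,1)$, the same proof applies to every $\xi\in(0,1-a)$ with $\theta=\xi/(1-a)$.

## B Proof of Theorem 3.2: $(C,\gamma)$ second moments

Since $\Psi$ is continuous and positive definite, Bochner's theorem makes $\hat\Psi$ nonnegative and integrable. So $\hat\Psi^{1/2}$ is integrable near the origin, and Assumption D gives $(1+|\omega|)^2\hat\Psi^{1/2}\in L^1$.

Suppose first that $\alpha<1$, and set $\lambda=1-\alpha/2\in(1/2,\bar\lambda)$. Almost everywhere on $\{G_\alpha\neq0\}$,

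$$G_\alpha=\Big[(1+|\omega|)^2\hat\Psi^{1/2}\Big]^{\alpha/2}\;\Big[|\hat F|/\hat\Psi^{\lambda/2}\Big]\;\Big[\hat\Psi/|\hat F|^2\Big]^{(1-\alpha)/2}. \tag{8}$$

The three brackets lie in $L^1$, $L^2$, and $L^t$, respectively, and

$$\frac\alpha2+\frac12+\frac{1-\alpha}{2t}=\alpha+\frac{1-\alpha}r=\frac1q.$$

Hence (3) holds by Hölder's inequality. For $Y=Y_{N,d}$, Theorem 3.1 now gives

$$\mathbb E[Y^2]\lesssim\mathbb E[Y]^{2-\gamma}\lesssim\mathbb E[Y]^{2-\gamma_\alpha},$$

because $\mathbb E[Y]\lesssim1$ and $\gamma=\alpha+(2-2\alpha)\xi/(2-b)\le\gamma_\alpha$.

If $\alpha\ge1$, then $\gamma_\alpha\ge1$. Apply the same argument with any $\alpha_0\in(2(1-\bar\lambda),1)$, for which $\gamma<1\le\gamma_\alpha$. $\square$

## C Verifying the counterexamples

In both examples, $D=1$, $P=\mathcal N(0,1)$, $A=1$, $r=2$, and $F=\operatorname{sech}$. Assumption B holds with $s=0$, and

$$\mathcal T_1\Phi(x,z)=-\big(x+\tanh(x-z)\big)\operatorname{sech}(x-z).$$

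### C.1 The proposal condition cannot be stated with $\Psi$

Take the positive definite function $\Psi(x)=e^{-x^2/2}\operatorname{sech}(x/2)$. Its Fourier transform is a constant multiple of the convolution of $\operatorname{sech}(\pi\omega)$ with a Gaussian. Hence $\hat\Psi\asymp e^{-\pi|\omega|}\asymp\hat F^2$, and Assumptions A–D hold with $\bar\lambda=1$.

Let $Q_N=\delta_0$, which satisfies (2). Then $h(z)=\tanh(z)\operatorname{sech}(z)$, so $\mathbb E[Y]=\int h^2<\infty$. For any $\xi>0$, the density $\nu\propto\Psi^{2\xi}$ satisfies the printed condition. However, $\nu(z)\lesssim e^{-\xi z^2}$, so $\mathbb E[Y^2]=\int h^4/\nu=\infty$.

### C.2 No exponent below $\xi$ is possible

Fix $\xi\in(0,1)$. Let $Q_N=(1-\epsilon_N)P+\epsilon_N\delta_N$ with $\epsilon_N=e^{-N}/N$, and let $\nu\propto F(\cdot-m_N)^{2\xi}$. Then $m_N=e^{-N}$, and (2) holds.

Stein features have mean zero under $P$, so $|h(z)|\asymp e^{-N}\operatorname{sech}(N-z)$ for $N\ge2$. Therefore $\mathbb E[Y]\asymp e^{-2N}\to0$, while

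$$\mathbb E[Y^2]\ge\int_N^{N+1}h^4/\nu\gtrsim e^{-4N+2\xi N}\asymp\mathbb E[Y]^{2-\xi}.$$

Thus $(C,\gamma)$ second moments require $\gamma\ge\xi$.

## D Proof of Theorem 4.1: Convergence control for tilted KSDs

We use the Fourier description of a stationary RKHS [11, Thms. 10.12 and 10.21]. A continuous $u\in L^2$ with $\int|\hat u|^2/\hat\Psi<\infty$ belongs to the RKHS of $\Psi(x-y)$, with squared norm $(2\pi)^{-D/2}\int|\hat u|^2/\hat\Psi$. Multiplication by $A_N$ maps this space isometrically onto $\mathcal K_k$.

**Smoothing.** Fix a smooth $g:\mathbb R^D\to\mathbb R^D$ that is bounded, with bounded first and second derivatives. Constants below may depend on $g$. For $\eta\in(0,1]$ and a standard Gaussian vector $W$, define

$$g_\eta(x)=\mathbb E\big[R(x)\,g(x+\eta W)\big],\qquad R(x)=A_N(x)/A_N(x+\eta W).$$

Then $g_\eta/A_N$ is the convolution of $g/A_N$ with the $\mathcal N(0,\eta^2I)$ density. By Plancherel's theorem,

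$$\|g_\eta\|_{\mathcal K_k^D}\le H\big(1/(\sqrt2\,\eta)\big)^{1/2}\,\|g\|_{L^\infty}\,\|1/A\|_{L^2}=:C_\eta. \tag{9}$$

Let $L$ bound both $|\nabla\log A|$ and the Lipschitz constant of $\nabla\log A$. Then $|R-1|$ and $|\nabla R|$ are each at most $\eta L|W|e^{L|W|}$. Differentiating under the expectation gives $|g_\eta-g|+|\nabla g_\eta-\nabla g|\lesssim\eta$. By (1), uniformly in $N$ and $\eta$,

$$|\mathcal Tg_\eta(x)-\mathcal Tg(x)|\lesssim\eta\,(1+|x|). \tag{10}$$

**Tightness.** Take $g(x)=-x/\sqrt{1+|x|^2}$. By (1), $\mathcal Tg(x)\ge2\kappa'(1+|x|)-C'$ for some $\kappa',C'>0$. By (10), a small fixed $\eta$ gives $\mathcal Tg_\eta(x)\ge\kappa'(1+|x|)-C'$ for all $N$. In particular $\mu_N(\mathcal Tg_\eta)$ is defined, and (9) gives

$$\kappa'\,\mu_N(1+|\cdot|)\le C'+C_\eta\,\mathrm{KSD}_k(\mu_N,P).$$

So $\limsup_N\mu_N(1+|\cdot|)<\infty$, and $(\mu_N)$ is tight.

**Identifying the limit.** Let $\mu$ be a weak limit of a subsequence. For smooth, compactly supported $g$, (9) and (10) give, for all large $N$,

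$$|\mu_N(\mathcal Tg)|\lesssim C_\eta\,\mathrm{KSD}_k(\mu_N,P)+\eta\,\mu_N(1+|\cdot|).$$

Letting $N\to\infty$ and then $\eta\to0$ shows that $\mu(\mathcal Tg)=0$. By mollification, this extends to all compactly supported $g\in C^1$.

Taking $g=v/p$ gives $\int(\operatorname{div}v)\,p^{-1}\,d\mu=0$ for every smooth, compactly supported vector field $v$. The measure $p^{-1}\mu$ thus has zero distributional gradient, so it is a constant multiple of Lebesgue measure. Since $\mu$ is a probability measure, $\mu=P$. The sequence is tight and has $P$ as its only limit point, so it converges weakly to $P$. $\square$
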